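\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\ngt}{neg}

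\title{NP-Hardness of Learning Monotone Formulas\\ by Monotone Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove two hardness results about fitting monotone circuits to labelled examples.
\begin{enumerate}
\item Unless $\NP=\RP$, no polynomial-time algorithm PAC-learns monotone formulas by monotone circuits. This holds even for read-once targets, and even if the hypothesis need only have accuracy $1/2+n^{-1/30}$. Under the randomised Exponential-Time Hypothesis (rETH), learning by monotone circuits of any fixed polynomial size takes time $2^{n^{\Omega(1)}}$.
\item For every constant $\kappa$, it is $\NP$-hard under randomised reductions to tell whether a list of $n$-bit examples is consistent with a monotone formula of size $n$, or with no monotone circuit of size $n^\kappa$. Hence partial monotone formula size and partial monotone circuit size are $\NP$-hard to approximate within $N^{1-\eps}$ on inputs of length $N$.
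\end{enumerate}
For these problems, Cavalar, de Rezende, Gray and Santhanam~\cite{CRGS} proved quasipolynomial time lower bounds under rETH. In place of their reduction through Resolution, we start from the problem of finding a low-rank matrix in a linear space, and prove a monotone circuit lower bound using global hypercontractivity.
\end{abstract}

\section{Introduction}

\paragraph{Meta-Complexity}
How large is the smallest circuit that agrees with a given list of labelled examples? For general circuits this question is $\NP$-hard under randomised reductions~\cite{ILO}. Hirahara~\cite{Hir} proved $\NP$-hardness even when the partial function is given by its truth table, with a subpolynomial approximation gap.

Much larger gaps are known for monotone circuits, under a stronger assumption. Cavalar, de Rezende, Gray and Santhanam~\cite{CRGS} showed that, under rETH, distinguishing monotone formula size $n$ from monotone circuit size $n^\kappa$ takes time $N^{\Omega(\log N)}$ on inputs of length $N$, for every constant $\kappa>1$.

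\paragraph{Learning}
The search version of this question is PAC-learning. Classical $\NP$-hardness results apply when the hypothesis comes from a weak class, such as read-once formulas or DNFs~\cite{PV,ABFKP}. Bshouty~\cite{Bsh} gave superpolynomial lower bounds under rETH for learning monotone classes by DNFs. With unrestricted hypotheses, formulas are hard to learn under cryptographic assumptions~\cite{KV}, but there are barriers to proving $\NP$-hardness~\cite{ABX}.

Monotone circuits lie between these extremes. They have unbounded depth and can reuse intermediate results, yet we have lower bounds against them. The main theorem of~\cite{CRGS} says that, under rETH, learning monotone formulas of size $n$ by monotone circuits of size $n^{(\log n)^{1-\alpha}}$ takes time $n^{\Omega(\log n)}$. Its proof combines the hardness of automating Resolution~\cite{AM} with lifting~\cite{GGKS}.

The quasipolynomial bound is inherent to that approach. The small formula comes from a Resolution refutation of logarithmic depth, and such a refutation can be found in quasipolynomial time. In this paper we take a different route, which gives $\NP$-hardness for both problems.

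\subsection{Our Results}

Our first result concerns learning.

\begin{theorem}[Informal]\label{thm:intro1}
Consider PAC-learning read-once monotone formulas on $n$ variables by monotone circuits, to accuracy $1/2+n^{-1/30}$.
\begin{enumerate}
\item This is impossible in polynomial time unless $\NP=\RP$.
\item Under rETH, with hypotheses of any fixed polynomial size, it takes time $2^{n^{\Omega(1)}}$.
\item Under rETH, with hypotheses of size $n^{(\log n)^{1/2-\alpha}}$, where $0<\alpha<1/2$, it is impossible in time $2^{2^{(\log n)^\alpha}}$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:pac} is the formal version. Our second result concerns circuit size.

\begin{theorem}\label{thm:intro2}
For every integer $\kappa\ge2$, it is $\NP$-hard under randomised reductions to decide whether $O(n^\kappa\log n)$ labelled examples on $n$ bits are consistent with a monotone formula of size $n$, or with no monotone circuit of size $n^\kappa$. Under rETH this takes time $2^{N^{\Omega(1)}}$, where $N$ is the input length. For every $\eps>0$, the same conclusions hold for approximating partial monotone formula size or partial monotone circuit size within $N^{1-\eps}$.
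\end{theorem}

Theorem~\ref{thm:intro2} is proved in Section~\ref{sec:mcsp}. It concerns the same problem as~\cite[Theorem~1.2]{CRGS}, and implies that theorem. Theorem~\ref{thm:intro1} improves~\cite[Theorem~1.1]{CRGS} in two ways. For polynomial-time learners it needs only $\NP\ne\RP$, which is a necessary assumption by Occam's razor. Under rETH it raises the time bound beyond every quasipolynomial, and to an exponential for polynomial-size hypotheses. It does not cover all the hypothesis sizes treated there: for sizes between $n^{(\log n)^{1/2-o(1)}}$ and $n^{(\log n)^{1-\alpha}}$, we do not improve on the bound $n^{\Omega(\log n)}$.

As in~\cite{CRGS}, both theorems follow from the hardness of Monotone Circuit-Formula Gap Learning, in which the examples are described by a sampler. We show that this problem is $\NP$-hard under \emph{deterministic} many-one reductions (Corollary~\ref{cor:gap}).

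\subsection{Technical Overview}

\paragraph{Overall approach}
From a 3-CNF formula $\varphi$ one can build a linear space $\cL$ of matrices over $\F_2$ with the following property~\cite{GRT}. If $\varphi$ is satisfiable, then $\cL$ contains a matrix of rank one. Otherwise all its nonzero matrices have large rank. We turn this into a communication game in which each unit of rank costs about $c$ bits, where $c$ is logarithmic in the size of $\varphi$.

Alice holds matrices $(A,X)$ and Bob holds $(B,Y)$, where $A$ has $3c$ columns and $B$ has $3c$ rows. They must find a nonzero entry of $X+Y+AB$. The inner products of $X$ and $Y$ with members of $\cL$ are fixed in advance. For a rank-one member $uv\tp$, the term $u\tp ABv$ is determined by the short vectors $u\tp A$ and $Bv$. This leads to a protocol of cost $O(c)$, and hence to a monotone formula of size $2^{O(c)}$. There are exponentially many candidates for $u$ and $v$, which is how such a short protocol can encode a whole satisfying assignment.

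\paragraph{The lower bound}
If $\varphi$ is unsatisfiable, then both inputs look uniform to all Fourier characters of low rank. We expand the indicator of $X+Y+AB=0$ in characters and keep only those of low rank. This gives a signed kernel, and we measure a rectangle by the operator norm $\nu$ of the kernel on it, in the spirit of spectral bounds in communication complexity~\cite{She}. The rectangles of input variables have tiny $\nu$, while the rectangle of an accurate circuit has large $\nu$. As $\nu$ is subadditive, this already bounds formula size.

In a circuit, however, $\nu$ may double at every gate. Our main technical step is a \emph{removal lemma}: once $\nu$ is small, it can be halved by deleting a tiny fraction of the inputs. We apply it once per gate. Discarding inputs gate by gate goes back to the approximation method and bottleneck counting~\cite{Raz,HC}, and also underlies~\cite{GGKS}. The lemma is similar in form to the removal lemma of Friedgut and Regev for product graphs~\cite{FR}.

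\paragraph{The removal lemma}
We view the two inputs as subspaces, which are orthogonal exactly when $X+Y+AB=0$. If one side of a rectangle becomes much denser when a few of its vectors are prescribed, we recurse. Otherwise we cut both sides into pseudorandom pieces, each with a few prescribed vectors. Global hypercontractivity~\cite{KMS,ElKL,EvKL} shows that most pairs of pieces have non-orthogonal prescribed vectors, since otherwise $\nu$ would be large. Orthogonality is a relation of low rank over $\F_2$. Thus, after deleting a few pieces, \emph{every} remaining pair is non-orthogonal, and then $\nu$ is tiny.

\section{Preliminaries}

Logarithms are in base $2$, and $\F=\F_2$.

\subsection{Basic Complexity}

Monotone circuits use binary $\wedge$ and $\vee$ gates and the constants $0,1$. Size is the number of gates. A formula is \emph{read-once} if no variable occurs in it twice, so on $n$ variables it can be taken to have size at most $n$. The hypothesis rETH says that, for some $\beta>0$, no bounded-error algorithm decides 3SAT on $\ell$ variables in time $O(2^{\beta\ell})$.

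We use the Karchmer--Wigderson correspondence~\cite{KW} in the following form. Suppose that the inputs of Alice and Bob each determine a bit string. Suppose also that a deterministic protocol of cost $h$ always finds a coordinate where Alice's string is $1$ and Bob's is $0$. Then a monotone formula with at most $2^h$ leaves accepts all of Alice's strings and rejects all of Bob's.

\subsection{Fourier Analysis on Matrices}

The characters of $\F^{a\times b}$ are $\chi_\Theta(M)=(-1)^{\langle\Theta,M\rangle}$, where $\langle\Theta,M\rangle=\sum_{i,j}\Theta_{ij}M_{ij}$. The rank of $\chi_\Theta$ is the rank of $\Theta$. For a real function $h$, let $h^{=e}$ and $h^{\le e}$ be its projections to the characters of rank exactly $e$ and at most $e$. It has \emph{degree} at most $e$ if $h=h^{\le e}$. For functions on a matrix space, inner products, norms and densities refer to the uniform measure $\mu$. An unmarked norm is an $L^2$ norm.

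\paragraph{Zooms}
A \emph{zoom} $z$ is a nonempty set obtained by prescribing $u\tp M$ for all $u$ in a subspace $W$, and $Mv$ for all $v$ in a subspace $W'$. Its \emph{order} is $|z|=\dim W+\dim W'$. If $W'=0$, it is a \emph{row zoom} with \emph{direction} $W$. Column zooms are defined likewise.

After a change of bases, $z$ fixes some rows and columns. Deleting these identifies $z$ with a smaller matrix space, on which we regard the restriction $h|_z$. In these coordinates, restricting $\chi_\Theta$ deletes the same rows and columns of $\Theta$, up to a sign. This gives two facts.
\begin{itemize}
\item[(Z1)] A character $\chi_\Theta$ of rank $e$ restricts to one of rank between $e-|z|$ and $e$. For a row zoom with direction $W$, the new rank is $e-\dim(W\cap\col\Theta)$, where $\col$ denotes column space.
\item[(Z2)] Each rank-$e$ character of $z$ comes from exactly $2^{e|z|}$ characters of rank $e$. So if $h=h^{=e}$, then $\|(h|_z)^{=e}\|^2\le 2^{e|z|}\|h\|^2$ by Cauchy--Schwarz.
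\end{itemize}

\paragraph{Uniformity}
A distribution $\sigma$ on matrices is \emph{$t$-uniform} if $\Ex_\sigma\chi_\Theta=0$ whenever $1\le\rank\Theta\le t$.
\begin{itemize}
\item[(U1)] If $\sigma$ is $t$-uniform and $|z|\le t$, then $\sigma(z)=\mu(z)$, and the conditional distribution $\sigma_z$ is $(t-|z|)$-uniform on $z$. To see this, extend a character of $z$ by zero, expand it in characters, and use (Z1).
\item[(U2)] Let $f$ be a real random variable and $M$ a $2e$-uniform random matrix on the same probability space. Let $\bar f$ be the function with Fourier coefficients $\Ex[f\chi_\Theta(M)]$. Then $\|\bar f^{\le e}\|^2\le\Ex f^2$. This is Bessel's inequality, since the variables $\chi_\Theta(M)$ with $\rank\Theta\le e$ are orthonormal.
\end{itemize}

\subsection{Global Hypercontractivity}

The following inequality of Evra, Kindler and Lifshitz, which builds on~\cite{KMS,ElKL}, is the only deep result that we use without proof. We state its case $q=2$.

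\begin{theorem}[{\cite[Theorem~1.13]{EvKL}}]\label{thm:hyper}
Let $h\colon\F^{a\times b}\to\mathbb R$ have degree at most $e$, and suppose that $\|h|_z\|^2\le\theta$ for every zoom $z$ of order $e$. Then, for every power of two $\rho\ge4$,
\[
\|h\|_\rho^\rho\le 2^{200e^2\rho^2}\,\|h\|^2\,\theta^{\rho/2-1}.
\]
\end{theorem}

\section{The Low-Rank Game}

\subsection{The Rank Gap}

Let $\varphi$ be a 3-CNF formula on $w_1,\dots,w_\ell$, with $\ell\ge2$ and no repeated clauses. Let $\cP_r$ be the space of polynomial functions $\F^\ell\to\F$ of degree at most $r$. For a clause $C$, let $\overline C\in\cP_3$ be the indicator that $C$ is falsified.

Call a linear map $L\colon\cP_{2D}\to\F$ \emph{$D$-admissible} if $L(p\overline C)=0$ for all clauses $C$ and all $p\in\cP_{2D-3}$. Its \emph{moment matrix} is the matrix of the form $(p,p')\mapsto L(pp')$ on $\cP_D$, in the basis of monomials. The moment matrices of the $D$-admissible maps form a linear space $\cL_D$ of $m_0\times m_0$ matrices, where $m_0\le(\ell+1)^D$.

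Rank gaps from moment matrices are due to Guruswami, Ren and Tang~\cite{GRT}, building on Khot and Saket~\cite{KS}. We include a short proof of the version we need.

\begin{lemma}\label{lem:rank}
Let $D\ge1$. If $\varphi$ is satisfiable, then $\cL_D$ contains a matrix $uu\tp$, where $u$ has entry $1$ at the empty monomial. Otherwise every nonzero matrix in $\cL_D$ has rank at least $2^{D-1}$.
\end{lemma}

\begin{proof}
For the first claim, let $L$ be evaluation at a satisfying assignment. We prove the second by induction on $D$. The case $D=1$ is trivial, so let $D\ge2$ and let $L\neq0$ be $D$-admissible.

The maps $L_{j,b}(p)=L(1[w_j=b]\,p)$ on $\cP_{2D-2}$ are $(D-1)$-admissible. On the polynomials $1[w_j=b]\,p$, with $b\in\F$ and $p\in\cP_{D-1}$, the form of $L$ is block diagonal, and its blocks are the forms of $L_{j,0}$ and $L_{j,1}$. If both are nonzero for some $j$, we are done by induction.

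Otherwise, for each $j$ choose $w_j^*$ with $L_{j,1+w^*_j}=0$. Put $w'_T=\prod_{j\in T}(w_j+w_j^*)$. Then $L(w'_T)=0$ for $1\le|T|\le2D-1$. Some clause $C$ is falsified by $w^*$, and expanding $\overline C$ in the $w'_T$ gives $0=L(\overline C)=L(1)$. Hence $L(w'_T)=1$ for some $T$ of size $2D$. On the polynomials $w'_{T'}$ with $T'\subseteq T$ and $|T'|=D$, the form of $L$ is a permutation matrix. Its rank is $\binom{2D}{D}\ge2^{D-1}$.
\end{proof}

\subsection{The Examples}

Fix integers $m$ and $c$. The inputs of Alice and Bob are
\[
x=[A\mid X]\in\F^{m\times(3c+m)},\qquad y=\binom{Y}{B}\in\F^{(m+3c)\times m},
\]
where $X$ and $Y$ are $m\times m$. Put $E(x,y)=X+Y+AB$. Write $A_i$ for row $i$ of $A$ and $B_j$ for column $j$ of $B$. We encode the inputs as strings indexed by $(i,j,\alpha,\beta)\in[m]^2\times\F^{3c}\times\F$:
\[
\pos(x)_{i,j,\alpha,\beta}=1[A_i=\alpha\text{ and }X_{ij}=\beta],\qquad
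\ngt(y)_{i,j,\alpha,\beta}=1[Y_{ij}+\langle\alpha,B_j\rangle=\beta].
\]
Thus Alice lists a system of linear equations and Bob lists all the equations that he satisfies, as in the XOR-SAT function of~\cite{GKRS}. The next theorem is proved in Appendices~\ref{app:fourier} and~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\lambda\ge2$ be an integer and $k=1000\lambda$. Suppose that
\begin{equation}\label{eq:c}
m\ge c\ge250k^2\log(2m+3c+1).
\end{equation}
Let $\sigma$ and $\tau$ be $5k^3$-uniform distributions on the inputs of Alice and Bob. Then every monotone circuit $C$ of size at most $2^{(\lambda-2)c}$ satisfies
\[
\Pr_{x\sim\sigma}[C(\pos(x))=1]+\Pr_{y\sim\tau}[C(\ngt(y))=0]\le1+2^{1-c/2}.
\]
\end{theorem}

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
There are an absolute constant $C_0$ and a deterministic algorithm as follows. The algorithm receives a 3-CNF formula $\varphi$ on $\ell$ variables and integers $\kappa\ge1$ and $c\ge C_0\kappa^2\log(2\kappa)\log\ell$. With $n=2^{14c}$, it runs in time $n^{O(1)}$ and outputs a circuit of size at most $n^2$ that samples a distribution $\cD$ on $\{0,1\}^n\times\{0,1\}$ such that:
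\begin{enumerate}
\item if $\varphi$ is satisfiable, then a read-once monotone formula agrees with every example in the support of $\cD$;
\item if $\varphi$ is unsatisfiable, then every monotone circuit of size at most $n^\kappa$ has accuracy at most $1/2+n^{-1/28}$ on $\cD$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $\lambda=14\kappa+2$, $k=1000\lambda$, $D=\lceil\log(5k^3)\rceil+2$ and $m=(3c+1)m_0$. Since $\log m_0=O(\log(2\kappa)\log\ell)$, condition~\eqref{eq:c} holds if $C_0$ is large enough.

\paragraph{The distribution.}
View an $m\times m$ matrix as a $(3c+1)\times(3c+1)$ array of $m_0\times m_0$ blocks. Let $\cC$ be the space of matrices whose blocks are all orthogonal to $\cL_D$. Let $J$ have a $1$ at position $(\emptyset,\emptyset)$ of each diagonal block, and zeros elsewhere. Under $\sigma$, choose $A$ uniformly and $X$ uniformly from $\cC$. Under $\tau$, choose $B$ uniformly and $Y$ uniformly from $J+\cC$. All choices are independent.

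The distribution $\cD$ outputs $(\pos(x),1)$ with $x\sim\sigma$, or $(\ngt(y),0)$ with $y\sim\tau$, each with probability $1/2$. These strings have length $m^22^{3c+1}\le2^{4c}$. We repeat each coordinate $2^{10c}$ times and pad with zeros to length $n$. Gaussian elimination finds a basis of $\cC$. The sampler then needs $O(m^4+c2^{4c})$ gates, which is less than $n^2$.

\paragraph{Satisfiable case.}
Take $u$ from Lemma~\ref{lem:rank}. For all inputs in the supports of $\sigma$ and $\tau$, and all $\pi,\pi'\in\F^{3c+1}$, we have
\[
(\pi\otimes u)\tp(X+Y)(\pi'\otimes u)=\langle\pi,\pi'\rangle.
\]
If the players hold vectors in $\F^m$ that differ in an odd number of places within a known set, then they can find one such place by binary search, exchanging $2\lceil\log m\rceil$ parities. They proceed as follows.
\begin{enumerate}
\item Alice sends a nonzero $\pi$ with $(\pi\otimes u)\tp A=0$. One exists, since these are $3c$ homogeneous equations in $3c+1$ unknowns. Let $\pi'$ be the first unit vector with $\langle\pi,\pi'\rangle=1$. Put $\tilde u=\pi\otimes u$ and $\tilde v=\pi'\otimes u$. Then $\tilde u\tp E(x,y)\tilde v=1$.
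\item Bob sends $B\tilde v$. Now Alice knows $X\tilde v+AB\tilde v$ and Bob knows $Y\tilde v$. Binary search on the support of $\tilde u$ finds $i$ with $(E(x,y)\tilde v)_i=1$.
\item Alice sends $A_i$. Now Bob knows row $i$ of $Y+AB$. Binary search on the support of $\tilde v$ finds $j$ with $E(x,y)_{ij}=1$. Alice sends $X_{ij}$.
\end{enumerate}
Coordinate $(i,j,A_i,X_{ij})$ is $1$ in $\pos(x)$ and $0$ in $\ngt(y)$. The cost is at most $9c+4\lceil\log m\rceil+2\le10c$, so we get a monotone formula with at most $2^{10c}$ leaves. Giving each leaf its own copy of its variable, as in~\cite{KLPV}, makes the formula read-once.

\paragraph{Unsatisfiable case.}
A character $\chi_{[\Sigma\mid\Lambda]}$ has nonzero mean under $\sigma$ only if $\Sigma=0$ and every block of $\Lambda$ lies in $\cL_D$. By Lemma~\ref{lem:rank}, such a $\Lambda$ is zero or has rank more than $5k^3$. So $\sigma$ is $5k^3$-uniform, and likewise $\tau$. A circuit on the padded strings gives a circuit of the same size on the original strings. Now apply Theorem~\ref{thm:lower}, noting that $2^{(\lambda-2)c}=n^\kappa$ and $2^{-c/2}=n^{-1/28}$.
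\end{proof}

\section{Learning Lower Bounds}

We now derive Theorems~\ref{thm:intro1} and~\ref{thm:intro2}. The sampling arguments are standard, and follow~\cite{CRGS}.

\subsection{NP-hardness of Monotone Circuit-Formula Gap Learning}

\begin{definition}[following \cite{ABX,CRGS}]
An instance of $\mathsf{mCFGL}_{s_1}^{s_2}[\gamma]$ is a circuit of size at most $n^2$ that samples labelled examples on $n$ bits. In a yes-instance, some monotone formula of size at most $s_1$ has accuracy $1$. In a no-instance, every monotone circuit of size at most $s_2$ has accuracy at most $1/2+\gamma$.
\end{definition}

For constant $\kappa$, the least permitted $c$ in Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:n}
\ell\le n\le\ell^{O(\kappa^2\log(2\kappa))}.
\end{equation}
So the reduction runs in polynomial time.

\begin{corollary}\label{cor:gap}
For every integer $\kappa\ge1$, the problem $\mathsf{mCFGL}_{n}^{n^\kappa}[n^{-1/28}]$ is $\NP$-hard under deterministic polynomial-time many-one reductions.
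\end{corollary}

\subsection{From Gap Learning to Partial Monotone Circuit Size}\label{sec:mcsp}

\begin{theorem}\label{thm:list}
Fix an integer $\kappa\ge1$ and $\gamma>0$. A randomised polynomial-time algorithm maps a 3-CNF formula $\varphi$ to a list of $O(n^\kappa\log n)$ examples on $n$ bits, with the following properties. If $\varphi$ is satisfiable, then the list is always consistent with a read-once monotone formula. Otherwise, with probability at least $2/3$, no monotone circuit of size at most $n^\kappa$ agrees with a $1/2+\gamma$ fraction of the list.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with $n$ as in~\eqref{eq:n}, adding dummy variables to $\varphi$ so that $n^{-1/28}\le\gamma/2$. Draw $M$ independent examples from $\cD$. The satisfiable case is immediate.

In the other case, Hoeffding's inequality shows that a fixed circuit of size at most $n^\kappa$ agrees with a $1/2+\gamma$ fraction with probability at most $\exp(-\gamma^2M/2)$. There are $2^{O(n^\kappa\log n)}$ such circuits, so $M=O(n^\kappa\log n)$ suffices for a union bound.
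\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro2}]
Use Theorem~\ref{thm:list} with $\gamma=1/4$. The list has length $N=O(n^{\kappa+1}\log n)=\ell^{O(1)}$. For small enough $\beta>0$, an algorithm running in time $2^{N^\beta}$ would therefore decide 3SAT in time $2^{O(\sqrt\ell)}$. Both size measures are at most $n$ in the satisfiable case, and exceed $n^\kappa$ in the other. The ratio $n^{\kappa-1}$ exceeds $N^{1-\eps}$ when $\kappa$ is large enough in terms of $\eps$.
\end{proof}

\subsection{From Gap Learning to PAC-Learning}

\begin{definition}
A \emph{$(T,s)$-learner} is a randomised algorithm with the following guarantee. It receives independent examples from an arbitrary distribution on $\{0,1\}^n$, labelled by a read-once monotone formula. It runs in time $T(n)$ and, with probability at least $2/3$, outputs a monotone circuit of size at most $s(n)$ and accuracy at least $1/2+n^{-1/30}$.
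\end{definition}

A PAC-learner for monotone formulas of size $n$ by monotone circuits, run with small constant error and confidence parameters, is such a learner for large $n$.

\begin{theorem}\label{thm:pac}
The following hold.
\begin{enumerate}
\item If there is a $(T,T)$-learner with $T$ polynomial, then $\NP=\RP$.
\item Under rETH, for every integer $\kappa\ge1$ there is no $(2^{n^\beta},n^\kappa)$-learner, for some $\beta=\Omega(1/(\kappa^2\log(2\kappa)))$.
\item Under rETH, for every $0<\alpha<1/2$ there is no $\bigl(2^{2^{(\log n)^\alpha}},n^{(\log n)^{1/2-\alpha}}\bigr)$-learner.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that we have a $(T,s)$-learner, and apply Theorem~\ref{thm:main} with parameters for which $s(n)\le n^\kappa$. Run the learner on $\cD$ for $T(n)$ steps. Reject unless it outputs a monotone circuit of size at most $s(n)$. Estimate the accuracy of this circuit on $n$ fresh examples, and accept if the estimate is at least $1/2+n^{-1/30}/2$.

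By Hoeffding's inequality, we accept satisfiable formulas with probability at least $2/3-o(1)$, and unsatisfiable ones with probability $o(1)$. So 3SAT has a bounded-error algorithm running in time $(T(n)+n^\kappa)^{O(1)}$.

For the first item, $\kappa$ is constant and~\eqref{eq:n} gives $\NP\subseteq\mathsf{BPP}$. By the self-reducibility of SAT, this implies $\NP=\RP$. For the second, choose $\beta$ so that $n^\beta\le\sqrt\ell$ in~\eqref{eq:n}.

For the third, take $c=\lceil(\log\ell)^{2/(3\alpha)}\rceil$ and $\kappa=\lceil(14c)^{1/2-\alpha}\rceil$. Then $\kappa^2\log(2\kappa)\log\ell=O(c^{1-\alpha/2}\log c)=o(c)$, so Theorem~\ref{thm:main} applies for large $\ell$. Moreover, $n^\kappa$ is quasipolynomial in $\ell$, and $(\log n)^\alpha=O((\log\ell)^{2/3})$. The total time is thus $2^{\ell^{o(1)}}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ABFKP} M.~Alekhnovich, M.~Braverman, V.~Feldman, A.~Klivans and T.~Pitassi. The complexity of properly learning simple concept classes. \emph{J. Comput. Syst. Sci.}, 2008.
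\bibitem{ABX} B.~Applebaum, B.~Barak and D.~Xiao. On basing lower-bounds for learning on worst-case assumptions. \emph{FOCS}, 2008.
\bibitem{AM} A.~Atserias and M.~M\"uller. Automating Resolution is NP-hard. \emph{J. ACM}, 2020.
\bibitem{Bsh} N.~H.~Bshouty. Superpolynomial lower bounds for learning monotone classes. arXiv:2301.08486.
\bibitem{CRGS} B.~Cavalar, S.~F.~de Rezende, M.~Gray and R.~Santhanam. ETH-hardness of learning monotone circuits and approximating their size. arXiv:2607.12331.
\bibitem{ElKL} D.~Ellis, G.~Kindler and N.~Lifshitz. An analogue of Bonami's lemma for functions on spaces of linear maps, and 2-2 games. arXiv:2209.04243.
\bibitem{EvKL} S.~Evra, G.~Kindler and N.~Lifshitz. Polynomial Bogolyubov for special linear groups via tensor rank. arXiv:2404.00641.
\bibitem{FR} E.~Friedgut and O.~Regev. Kneser graphs are like Swiss cheese. \emph{Discrete Analysis}, 2018.
\bibitem{GGKS} A.~Garg, M.~G\"o\"os, P.~Kamath and D.~Sokolov. Monotone circuit lower bounds from Resolution. \emph{Theory of Computing}, 2020.
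\bibitem{GKRS} M.~G\"o\"os, P.~Kamath, R.~Robere and D.~Sokolov. Adventures in monotone complexity and TFNP. \emph{ITCS}, 2019.
\bibitem{GPW} M.~G\"o\"os, T.~Pitassi and T.~Watson. Query-to-communication lifting for BPP. \emph{FOCS}, 2017.
\bibitem{GRT} V.~Guruswami, X.~Ren and S.~Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545.
\bibitem{HC} A.~Haken and S.~A.~Cook. An exponential lower bound for the size of monotone real circuits. \emph{J. Comput. Syst. Sci.}, 1999.
\bibitem{Hir} S.~Hirahara. NP-hardness of learning programs and partial MCSP. \emph{FOCS}, 2022.
\bibitem{ILO} R.~Ilango, B.~Loff and I.~C.~Oliveira. NP-hardness of circuit minimization for multi-output functions. \emph{CCC}, 2020.
\bibitem{KW} M.~Karchmer and A.~Wigderson. Monotone circuits for connectivity require super-logarithmic depth. \emph{SIAM J. Discrete Math.}, 1990.
\bibitem{KLPV} M.~Kearns, M.~Li, L.~Pitt and L.~Valiant. On the learnability of Boolean formulae. \emph{STOC}, 1987.
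\bibitem{KV} M.~Kearns and L.~Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{J. ACM}, 1994.
\bibitem{KMS} S.~Khot, D.~Minzer and M.~Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. \emph{FOCS}, 2018.
\bibitem{KS} S.~Khot and R.~Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. \emph{FOCS}, 2014.
\bibitem{PV} L.~Pitt and L.~Valiant. Computational limitations on learning from examples. \emph{J. ACM}, 1988.
\bibitem{Raz} A.~A.~Razborov. Lower bounds on the monotone complexity of some Boolean functions. \emph{Dokl. Akad. Nauk SSSR}, 1985.
\bibitem{She} A.~A.~Sherstov. The pattern matrix method. \emph{SIAM J. Comput.}, 2011.
\end{thebibliography}

\appendix

\section{Fourier Estimates for Zooms}\label{app:fourier}

In both appendices we assume the hypotheses of Theorem~\ref{thm:lower}, and set
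\[
d=k^3,\qquad \Gamma=2^{c/250},\qquad \eps=2^{-\lambda c},\qquad \delta=\eps^4=\Gamma^{-k},\qquad \xi=2^{-cd/4}.
\]
By~\eqref{eq:c},
\begin{equation}\label{eq:Gamma}
\Gamma\ge(2m+3c+1)^{k^2}\ge2^{4000k}.
\end{equation}
In this appendix, $\sigma$ denotes any $(4d+k)$-uniform distribution on a matrix space. The lemmas will be applied to the two given $5d$-uniform distributions, conditioned on zooms of total order at most $5k$. By (U1), these are uniform enough.

A set $\cS$ is \emph{$\Gamma$-spread} if $\sigma_z(\cS)\le\Gamma^{|z|}\sigma(\cS)$ for all zooms $z$ of order at most $k$. It is \emph{$\Gamma$-row-spread}, or \emph{$\Gamma$-column-spread}, if this holds for row zooms, or column zooms. We use the same terms with other parameters in place of $\Gamma$. Inside a zoom $z$, they refer to $\sigma_z$.

The first lemma is a density-restoring partition, as in~\cite{GPW}.

\begin{lemma}\label{lem:partition}
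Let $\theta\in\{\delta/2,\delta\}$. Every set can be partitioned into a remainder of measure less than $\theta$ and pieces $\cS_i\subseteq z_i$, where $|z_i|\le k$, $\sigma_{z_i}(\cS_i)\ge\theta$, and $\cS_i$ is $\Gamma$-spread in $z_i$. The same holds with row zooms and row-spread pieces, and with column zooms and column-spread pieces.
\end{lemma}

\begin{proof}
While the remaining set $\cS$ has measure at least $\theta$, choose a zoom $z$ of the permitted kind and of order at most $2k$ that maximises $\sigma_z(\cS)\Gamma^{-|z|}$. Remove the piece $\cS\cap z$. The trivial zoom shows that the maximum is at least $\theta\ge\Gamma^{-k}/2$. Hence $|z|\le k$ and $\sigma_z(\cS)\ge\theta$. Maximality gives spreadness.
\end{proof}

Next we need a level inequality relative to $\sigma$, whose support may be exponentially sparse. The averaging operator in the proof is from~\cite{ElKL}.

\begin{lemma}\label{lem:level}
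Let $\cS$ be $\Gamma$-spread with $\sigma(\cS)\ge\delta/2$, and let $h$ be the density of $\sigma$ conditioned on $\cS$. Then $\|h^{=e}\|\le\Gamma^{2e}$ for all $e\le2d$.
\end{lemma}

\begin{proof}
For $0\le j\le k$, let $\cH_j$ be the class of nonnegative functions $g$ on matrix spaces such that
\begin{itemize}
\item[(a)] $g\le(2/\delta)s$, where $s$ is the density of some $(4d+k-j)$-uniform distribution, and
\item[(b)] $g$ has mean at most $\Gamma^{j+|z|}$ on every zoom $z$ of order at most $k-j$.
\end{itemize}
Then $h\in\cH_0$. Each class is closed under averaging translates of a function. For $j<k$, restriction to a zoom of order one maps $\cH_j$ into $\cH_{j+1}$, by (U1).

We show by induction on $e\le2d$ that $\|g^{=e}\|\le\Gamma^{2e+j}$ for all $j$ and all $g\in\cH_j$. For $e=0$ this is (b). If $e+j>k$, then (a) and (U2) give $\|g^{=e}\|\le2/\delta\le\Gamma^{e+j}$. So assume $e\ge1$ and $e+j\le k$. Put $p=g^{=e}$ and $\zeta=\max(\|p\|,\Gamma^{3e+j})$.

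We first bound the restrictions of $p$. Let $z$ be a row zoom whose direction is spanned by one vector $u$. Let $g'$ be the restriction to $z$ of $M\mapsto\Ex_{a,b}\,g(M+ab\tp)$, where $b$ is uniform and $a$ is uniform subject to $\langle a,u\rangle=1$. This averaging kills $\chi_\Theta$ if $u\in\col\Theta$, and multiplies it by $2^{-\rank\Theta}$ otherwise. By (Z1), checking one character at a time,
\[
g^{=e}|_z=2^e(g')^{=e}-2^{e-1}(g')^{=e-1}+(g|_z)^{=e-1}.
\]
Here $g',g|_z\in\cH_{j+1}$. The identity holds at every level, with negative levels read as zero, and it has a symmetric version for column zooms.

Now let $z$ be any zoom of order $e$. Applying the identity $e$ times writes $p|_z$ as a combination of at most $3^e$ functions $(g'')^{=e'}$, with $g''\in\cH_{j+e}$, $e'\le e$, and coefficients of magnitude at most $2^{e^2}$. By induction, those with $e'<e$ have norm at most $\Gamma^{3e+j}$. The rank-$e$ part of $p|_z$ is bounded by (Z2). Hence
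\[
\|p|_z\|\le2^{e^2/2}\|p\|+3^e2^{e^2}\Gamma^{3e+j}\le2^{4e^2}\zeta.
\]

Choose a power of two $\rho$ with $4k/e\le\rho<8k/e$. Theorem~\ref{thm:hyper} gives $\|p\|_\rho\le2^{201e^2\rho}\zeta\le2^{1608ek}\zeta$. Since $p^\rho$ has degree less than $8k$, we have $\Ex[sp^\rho]=\Ex[p^\rho]$. By H\"older's inequality and~\eqref{eq:Gamma},
\[
\|p\|^2=\Ex[gp]\le(\Ex g)^{1-1/\rho}\,\Ex[gp^\rho]^{1/\rho}
\le\Gamma^j\cdot2\Gamma^{e/4}\cdot\|p\|_\rho\le\Gamma^{j+e}\zeta.
\]
For either value of $\zeta$, this yields $\|p\|\le\Gamma^{2e+j}$.
\end{proof}

The last lemma bounds restrictions on average over a family of zooms.

\begin{lemma}\label{lem:restrict}
Let $z_i$ be row zooms of order at most $k$, with weights $\omega_i\ge0$. Suppose that $\sum_{i:z_i\subseteq z}\omega_i\le\theta_{|z|}\,\mu(z)$ for every row zoom $z$ of order at most $k$. Then, for every function $h$ and every $e\ge0$,
\[
\sum_i\omega_i\|(h|_{z_i})^{=e}\|^2\le8\sum_{r=0}^k\Gamma^{e+r}\theta_r\|h^{=e+r}\|^2.
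\]
\end{lemma}

\begin{proof}
For a subspace $W$ of dimension $r$, let $h_W$ be the part of $h^{=e+r}$ on the characters $\chi_\Theta$ with $W\subseteq\col\Theta$. Let $W_i$ be the direction of $z_i$. By (Z1),
\[
(h|_{z_i})^{=e}=\sum_{W\subseteq W_i}(h_W|_{z_i})^{=e},
\]
because $\chi_\Theta$ can contribute on the right only for $W=W_i\cap\col\Theta$.

Let $z_i(W)$ be the row zoom with direction $W$ that contains $z_i$. The restriction of $h_W$ to it has only characters of rank $e$. Also, $W_i$ has at most $2^{kr}$ subspaces of dimension $r$, so $\sum_{W\subseteq W_i}2^{-(k+1)\dim W}\le2$. Cauchy--Schwarz and (Z2) now give
\[
\|(h|_{z_i})^{=e}\|^2\le2\sum_{W\subseteq W_i}2^{(k+1)\dim W+ek}\,\|h_W|_{z_i(W)}\|^2.
\]
Multiply by $\omega_i$ and sum over $i$. The zooms with direction $W$ partition the space, so the result is at most
\[
2\sum_{r=0}^k2^{(k+1)r+ek}\,\theta_r\sum_{\dim W=r}\|h_W\|^2.
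\]
A space of dimension $e+r$ has at most $4\cdot2^{er}$ subspaces of dimension $r$. Thus the inner sum is at most $4\cdot2^{ek}\|h^{=e+r}\|^2$. Finally, $2^{(k+1)r+2ek}\le\Gamma^{e+r}$.
\end{proof}

\section{Proof of the Lower Bound for the Low-Rank Game}\label{app:lower}

\subsection{Arenas}

An \emph{arena} consists of distributions $\sigma$ on $\cX=\F^{m_1\times(3c+m_2)}$ and $\tau$ on $\cY=\F^{(m_1+3c)\times m_2}$, where $m_1,m_2\le m$. The \emph{root arena} is the one in Theorem~\ref{thm:lower}. All the others will be obtained from it by zooms.

Let $P(x)$ be the row space of $[I\mid x]$, and let $Q(y)$ be the column space of $\binom yI$. Both lie in $\F^{m_1+3c+m_2}$, and
\[
E(x,y)=[I\mid x]\binom yI.
\]
Transposing and reversing the order of coordinates exchanges the two players. So each statement below has a symmetric version, which we use freely.

\paragraph{Extended inputs}
Each player adds $c$ random vectors to their subspace. Write $x=[x_1\mid x_2]$, where $x_1$ has $c$ columns, and $y=\binom{y_2}{y_1}$, where $y_1$ has $c$ rows. The \emph{extended inputs} are $(x,R)$ and $(y,S)$, where $R\in\F^{c\times(2c+m_2)}$ and $S\in\F^{(m_1+2c)\times c}$ are independent and uniform. Put
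\[
x^+=\binom{x_2+x_1R}{R},\qquad y^+=[S\mid y_2+Sy_1].
\]
We define $P(x^+)$, $Q(y^+)$ and $E^+=E(x^+,y^+)$ by the same formulas as before, with larger identity matrices. Then $P(x)\subseteq P(x^+)$, $Q(y)\subseteq Q(y^+)$, and
\begin{equation}\label{eq:EE}
E(x,y)=[I\mid x_1]\,E^+\binom{y_1}{I}.
\end{equation}
We also have
\begin{equation}\label{eq:char}
\Bigl\langle\binom{\Theta}{\Theta'},x^+\Bigr\rangle=\bigl\langle[\Theta R\tp\mid\Theta],x\bigr\rangle+\langle\Theta',R\rangle.
\end{equation}
Since $[\Theta R\tp\mid\Theta]$ has the same rank as $\Theta$, the matrix $x^+$ is $t$-uniform whenever $x$ is.

\paragraph{Subarenas}
Let $U$ be a $p$-dimensional subspace of some $P(x)$. Define
\[
\cX_U=\{x:U\subseteq P(x)\},\qquad \cY_U=\{y:U\perp Q(y)\},\qquad z_U=\{x^+:U\subseteq P(x^+)\}.
\]
These are row zooms of order $p$. Every row zoom of $\cX$ has the form $\cX_U$, and the row zooms containing $z_U$ are the $z_{U'}$ with $U'\subseteq U$. By (U1),
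\begin{equation}\label{eq:measures}
\sigma(\cX_U)=2^{-p(3c+m_2)},\qquad \tau(\cY_U)=2^{3cp}\sigma(\cX_U),\qquad \mu(z_U)=2^{cp}\sigma(\cX_U).
\end{equation}

Applying a common invertible map to the first $m_1$ rows of $x$, $y$ and $S$ does the same to $x^+$, $y^+$ and $E^+$, and changes none of the quantities below. So we may assume that $\cX_U$ prescribes the first $p$ rows of $x$. Deleting the first $p$ rows of $x$ and $y$ turns $\cX_U$ and $\cY_U$, with their conditional distributions, into an arena. We call it the \emph{subarena $U$}, and mark its objects with a subscript $U$.

The extended inputs of this subarena correspond to the pairs $(x,R)$ with $x\in\cX_U$, and to the pairs $(y,S)$ with $U\perp Q(y^+)$. Indeed, the latter condition determines the first $p$ rows of $y$ and of $S$ from their other rows. It has probability $2^{-p(c+m_2)}$. The matrices $x^+$, $y^+$ and $E^+$ of the subarena are the original ones with their first $p$ rows deleted. In particular, its space of matrices $x^+$ is identified with $z_U$.

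Symmetrically, a subspace $V$ of some $Q(y)$ defines a subarena by column zooms. If $U\perp V$, we may take both steps, in either order, because the deletion of coordinates is injective on $U^\perp$ and on $V^\perp$, respectively. The result is the \emph{subarena $(U,V)$}. Its extended inputs are given by $U\subseteq P(x)$ and $P(x^+)\perp V$ for Alice, and by $V\subseteq Q(y)$ and $Q(y^+)\perp U$ for Bob.

\subsection{The Norm of a Rectangle}

Let $f(x,R)$ and $g(y,S)$ be real functions of independent extended inputs. Their norms are taken under the distributions of these inputs. Define
\[
K(f,g)=\Ex\Bigl[f(x,R)\,g(y,S)\sum_{\rank\Lambda\le d}\chi_\Lambda(E^+)\Bigr].
\]
For $\cA\subseteq\cX$ and $\cB\subseteq\cY$, let $\nu(\cA,\cB)$ be the supremum of $|K(f,g)|$ over $f$ and $g$ of norm at most $1$ that vanish for $x\notin\cA$ and $y\notin\cB$, respectively. Then $\nu$ is monotone, and it is subadditive when a rectangle is partitioned into rectangles. In $K_U$ and $\nu_U$, the arguments are understood to be restricted to the subarena.

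Let $\bar f$ and $\bar g$ be the functions of $x^+$ and $y^+$ given by (U2). For functions $F$ and $G$ on these two matrix spaces, put $K_\Lambda(F,G)=\Ex[F(x^+)G(y^+)\chi_\Lambda(E^+)]$, where now $x^+$ and $y^+$ are uniform. Thus
\[
K(f,g)=\sum_{\rank\Lambda\le d}K_\Lambda(\bar f,\bar g).
\]

\begin{lemma}\label{lem:spectral}
The value $K_\Lambda(F,G)$ depends on $F$ only through the coefficients $\hat F(\Theta)$ with $\col\Theta=\col\Lambda$. Moreover,
\[
\sum_{\rank\Lambda=e}|K_\Lambda(F,G)|\le2^{-ce/2}\|F^{=e}\|\,\|G^{=e}\|.
\]
\end{lemma}

\begin{proof}
Write $x^+=[A'\mid X']$ and $y^+=\binom{Y'}{B'}$, where $A'$ has $c$ columns and $B'$ has $c$ rows. Then $E^+=X'+Y'+A'B'$. Put $F_\Lambda(A')=\Ex_{X'}[F\chi_\Lambda(X')]$ and $G_\Lambda(B')=\Ex_{Y'}[G\chi_\Lambda(Y')]$.

Let $\Lambda=\sum_{r\le e}u_rv_r\tp$ have rank $e$. Then $\langle\Lambda,A'B'\rangle$ is the inner product of the uniform $ce$-bit strings $(u_r\tp A')_r$ and $(B'v_r)_r$. So we may replace $F_\Lambda$ and $G_\Lambda$ by their conditional expectations given these strings. For $F_\Lambda$, this keeps the coefficients $\hat F([\Sigma\mid\Lambda])$ with $\col\Sigma\subseteq\col\Lambda$, which proves the first claim.

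By the orthogonality of the Hadamard matrix, $|K_\Lambda(F,G)|$ is at most $2^{-ce/2}$ times the product of the norms of the two conditional expectations. Different $\Lambda$ use disjoint sets of rank-$e$ coefficients, so Cauchy--Schwarz gives the second claim.
\end{proof}

\begin{lemma}\label{lem:zoom}
Let $U$ and the $U_i$ define subarenas and have dimension at most $k$.
\begin{enumerate}
\item For every rectangle, $\nu_U(\cA,\cB)\le2^{c\dim U}(\nu(\cA,\cB)+\xi)$.
\item Let $\cA_i\subseteq\cX_{U_i}$ be disjoint sets with $\sigma_{U_i}(\cA_i)\ge\delta$. Suppose that each $y\in\cB$ lies in $\cY_{U_i}$ for at most $M$ indices $i$. Then, for every $\cA\subseteq\bigcup_i\cA_i$,
\[
\nu(\cA,\cB)\le\sqrt M\,\max_i\nu_{U_i}(\cA\cap\cA_i,\cB)+\xi.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f=\sum_if_i$, where $f_i$ vanishes outside $\cX_{U_i}$. Then $\bar f_i$ is supported on $z_i=z_{U_i}$. Let $F_i$ be $(\bar f_i|_{z_i})^{\le d}$, extended by zero. Equivalently, $F_i$ is the part of $\bar f_i$ on the characters whose restriction to $z_i$ has rank at most $d$. By (Z1) and (U2), $F_i$ has degree at most $d+k$, agrees with $\bar f_i$ up to rank $d$, and satisfies $\|F_i\|\le\|f_i\|$.

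We claim that
\begin{equation}\label{eq:exact}
\sum_{\text{all }\Lambda}K_\Lambda(F_i,\bar g)=\sigma(\cX_{U_i})\,K_{U_i}(f_i,g).
\end{equation}
Choose coordinates in which $\cX_{U_i}$ prescribes the first $p$ rows, and let $W$ be the direction of $z_i$. Each $\Lambda$ is uniquely $\Lambda_0+\Lambda_1$, where $\col\Lambda_0\subseteq W$ and the first $p$ rows of $\Lambda_1$ vanish. By Lemma~\ref{lem:spectral} and (Z1), the left side is the sum of $K_\Lambda(\bar f_i,\bar g)$ over those $\Lambda$ with $\rank\Lambda_1\le d$. For $x\in\cX_{U_i}$, summing $\chi_{\Lambda_0}(E^+)$ over $\Lambda_0$ gives $2^{p(c+m_2)}1[U_i\perp Q(y^+)]$. This conditions Bob's extended input on the subarena. The sum over $\Lambda_1$ is the kernel of the subarena. This proves~\eqref{eq:exact}.

Put $F=\sum_iF_i$ and sum~\eqref{eq:exact} over $i$. The terms of rank at most $d$ give $K(f,g)$. Lemma~\ref{lem:spectral} and (U2) bound the others, so
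\begin{equation}\label{eq:approx}
\Bigl|K(f,g)-\sum_i\sigma(\cX_{U_i})K_{U_i}(f_i,g)\Bigr|\le\xi^2\|F\|\,\|g\|.
\end{equation}
Write $g_i=g\cdot1[U_i\perp Q(y^+)]$. Norms in the subarena are related to the original ones by
\begin{equation}\label{eq:norms}
\sigma(\cX_{U_i})\,\|f_i\|_{U_i}\|g\|_{U_i}=2^{-c\dim U_i}\|f_i\|\,\|g_i\|.
\end{equation}
For the first item, extend test functions from the subarena $U$ by zero. Then apply~\eqref{eq:approx} and~\eqref{eq:norms} with a single index, where $\|F\|\le\|f\|$.

For the second item, let $f$ and $g$ be test functions for $(\cA,\cB)$, and put $f_i=f\cdot1[x\in\cA_i]$. Then $\sum_i\|f_i\|^2\le1$ and $\sum_i\|g_i\|^2\le M$. By~\eqref{eq:norms} and Cauchy--Schwarz, the sum in~\eqref{eq:approx} has magnitude at most $\sqrt M\max_i\nu_{U_i}(\cA\cap\cA_i,\cB)$.

It remains to show that $\|F\|\le1/\xi$. By~\eqref{eq:measures} and disjointness,
\[
\sum_{i:U\subseteq U_i}\mu(z_i)\le\frac{2^{ck}}{\delta}\sum_{i:U\subseteq U_i}\sigma(\cA_i)\le\frac{2^{ck}}{\delta}\,\sigma(\cX_U)\le2^{2ck}\mu(z_U).
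\]
So, for every $h$ of norm $1$, Cauchy--Schwarz and Lemma~\ref{lem:restrict} give
\[
\langle F,h\rangle^2\le\sum_i\|F_i\|^2\cdot\sum_i\mu(z_i)\|(h|_{z_i})^{\le d}\|^2
\le8(k+1)\Gamma^{d+k}2^{2ck}\le\xi^{-2}.\qedhere
\]
\end{proof}

\subsection{Smoothing}

A row-spread set may still be concentrated on column zooms. The purpose of the extended inputs is to remove this concentration.

\begin{lemma}\label{lem:smooth}
Let $\cA$ be $\Gamma$-row-spread with $\sigma(\cA)\ge\delta$. Then there is a function $f(x,R)$, vanishing for $x\notin\cA$, such that $0\le f\le4/\delta$, $\Ex f=1$, and $\|\bar f^{=e}\|\le\Gamma^{4e}$ for all $e\le2d$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:partition} to $\cA$, with arbitrary zooms and $\theta=\delta/2$. The pieces $\cA_i$ cover at least half the measure of $\cA$. The zoom of $\cA_i$ is a column zoom, with direction $W_i'$ say, inside a row zoom $\cX_{U_i}$.

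Fix $i$ and work in the subarena $U_i$. Let $h_i$ be the density, on the column zoom, of $\sigma$ conditioned on $\cA_i$. Call $R$ \emph{transversal} if $\{(Rv,v):v\in\F^{2c+m_2}\}$ meets $W_i'$ only in $0$. A fixed nonzero vector lies in this space with probability at most $2^{-c}$. So at least a $1-2^{k-c}\ge1/2$ fraction of the matrices $R$ are transversal. Let $\psi_i\le2$ be the density of the uniform distribution on them.

Let $F_i$ be the density of $x^+$ on $z_{U_i}$ when $x$ is conditioned on $\cA_i$ and $R$ has density $\psi_i$. For transversal $R$, consider the map that sends $\Theta$ to the restriction of $\chi_{[\Theta R\tp\mid\Theta]}$ to the column zoom. It sends each row $v$ of $\Theta$ to $(Rv,v)$ modulo $W_i'$, so it is injective and preserves rank. By~\eqref{eq:char} and Parseval's identity in $R$,
\[
\|F_i^{\le e}\|^2\le\Ex_R\Bigl[\psi_i(R)^2\sum_{\rank\Theta\le e}\Ex\bigl[\chi_{[\Theta R\tp\mid\Theta]}(x)\bigm|\cA_i\bigr]^2\Bigr]
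\le2\|h_i^{\le e}\|^2\le4\Gamma^{4e}.
\]
The last step is Lemma~\ref{lem:level}.

Now let $f$ be $\sum_i1[x\in\cA_i]\psi_i(R)$, scaled to have mean $1$. Then $f\le4/\delta$. The density $\bar f$ describes the mixture of the $F_i$ with weights $\omega_i$ proportional to $\sigma(\cA_i)$. Since $\cA$ is row-spread,
\[
\sum_{i:U\subseteq U_i}\omega_i\le\frac{2\sigma(\cA\cap\cX_U)}{\sigma(\cA)}\le2\Gamma^{\dim U}\mu(z_U).
\]
Let $h=h^{=e}$ have norm $1$, with $1\le e\le2d$. Summing Lemma~\ref{lem:restrict} over the levels up to $e$ gives $\sum_i\omega_i\|h|_{z_{U_i}}\|^2\le32\Gamma^{2e}$. Therefore
\[
\langle\bar f,h\rangle=\sum_i\omega_i\langle F_i^{\le e},h|_{z_{U_i}}\rangle\le2\Gamma^{2e}\cdot\sqrt{32}\,\Gamma^e\le\Gamma^{4e}.
\]
Finally, $\bar f^{=0}=1$.
\end{proof}

\subsection{Spread Rectangles}

Put $\Delta=2^{1.6c}$. The next lemma uses that $\Delta$ is well below $2^{2c}$. The recursion after it uses that $\Delta^2$ is well above $2^{3c}$.

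\begin{lemma}\label{lem:spread}
Let $\cA$ be $\Delta$-row-spread and $\cB$ be $\Delta$-column-spread, each of measure at least $\eps^2$. Suppose that $\nu(\cA,\cB)\le2^{-4ck}$. Then there are $\cA^\circ\subseteq\cA$ and $\cB^\circ\subseteq\cB$, each missing at most a $2^{-c/8}$ fraction of the measure, with $\nu(\cA^\circ,\cB^\circ)\le\xi$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:partition} with $\theta=\delta$, using row zooms for $\cA$ and column zooms for $\cB$. This gives pieces $\cA_i$ in subarenas $U_i$, and pieces $\cB_j$ in subarenas $V_j$. Put $\alpha_i=\sigma(\cA_i)/\sigma(\cA)$ and $\beta_j=\tau(\cB_j)/\tau(\cB)$. The remainders have relative measure at most $\delta/\eps^2\le2^{-c}$. Write $i\sim j$ if $U_i\perp V_j$.

\paragraph{Few pairs are orthogonal.}
Apply Lemma~\ref{lem:smooth} to each piece in its own subarena, obtaining functions $f_i$ and $g_j$. For $i\sim j$, restrict both to the subarena $(U_i,V_j)$. Let $F_{ij}$ and $G_{ij}$ be the associated functions of $x^+$ and $y^+$ there. By (U1), $G_{ij}$ is the restriction of $\bar g_j$ to the row zoom $z_{ij}$ defined by $U_i\perp Q(y^+)$. The same holds symmetrically for $F_{ij}$. Write
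\[
\|H\|_*^2=\sum_{e\le d}2^{-ce/2}\|H^{=e}\|^2.
\]

Suppose that $\|F_{ij}-1\|_*$ and $\|G_{ij}-1\|_*$ are both at most $1/4$. By Lemma~\ref{lem:spectral}, $K_{U_i,V_j}(f_i,g_j)\ge(3/4)^2-1/16=1/2$. Both functions are bounded by $4/\delta$, so $\nu_{U_i,V_j}(\cA,\cB)\ge\delta^2/32$. But two applications of Lemma~\ref{lem:zoom}(1) bound this norm by $3\cdot2^{-2ck}$, a contradiction. So every pair $i\sim j$ satisfies
\begin{equation}\label{eq:bad}
\|F_{ij}-1\|_*^2+\|G_{ij}-1\|_*^2>1/16.
\end{equation}

Fix $j$. A row zoom $z$ of order $r$ that contains some $z_{ij}$ is defined by $U\perp Q(y^+)$, for a unique $r$-dimensional $U\subseteq V_j^\perp$. It contains $z_{i'j}$ exactly when $U\subseteq U_{i'}$. Its measure in the subarena $V_j$ is $\mu(z)\ge2^{-r(c+m_2)}$. Since $\cA$ is $\Delta$-row-spread,
\[
\sum_{i\sim j:\,z_{ij}\subseteq z}\alpha_i\le\Delta^r\sigma(\cX_U)\le2^{-0.4cr}\mu(z).
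\]
Apply Lemma~\ref{lem:restrict} to $\bar g_j-1$. As $\Gamma^9=2^{0.036c}$, we get
\[
\sum_{i:\,i\sim j}\alpha_i\|G_{ij}-1\|_*^2\le8\sum_{e+r\ge1}2^{-ce/2}\,2^{-0.4cr}\,\Gamma^{9(e+r)}\le32\cdot2^{-0.36c}.
\]
The symmetric bound holds for $F_{ij}$ with $i$ fixed. Together with~\eqref{eq:bad}, these give
\begin{equation}\label{eq:few}
\sum_{i\sim j}\alpha_i\beta_j\le1024\cdot2^{-0.36c}\le2^{-c/3}.
\end{equation}

\paragraph{Removing all orthogonal pairs.}
Choose spanning lists $u_{i,1},\dots,u_{i,k}$ of $U_i$ and $v_{j,1},\dots,v_{j,k}$ of $V_j$, allowing zeros. Over $\F$,
\[
1[i\sim j]=\prod_{a,b\le k}\bigl(1+\langle u_{i,a},v_{j,b}\rangle\bigr).
\]
Expanding the product shows that this matrix has $\F$-rank at most $(2m+3c+1)^{k^2}\le\Gamma$.

Call $i$ \emph{light} if $\sum_{j:\,i\sim j}\beta_j\le2^{-c/6}$. By~\eqref{eq:few}, the other indices $i$ have total weight at most $2^{-c/6}$. The light rows of the matrix are spanned by at most $\Gamma$ light rows. Hence the union of the supports of all light rows has weight at most $\Gamma2^{-c/6}$.

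Let $\cA^\circ$ be the union of the light pieces. Let $\cB^\circ$ be the union of the pieces $\cB_j$ with $j$ outside those supports. Each misses at most a fraction $\Gamma2^{-c/6}+2^{-c}\le2^{-c/8}$. If $y\in\cB_j\cap\cY_{U_i}$, then $V_j\subseteq Q(y)\perp U_i$, so $i\sim j$. Thus $\cB^\circ$ avoids $\cY_{U_i}$ for every light $i$. Lemma~\ref{lem:zoom}(2) with $M=0$ finishes the proof.
\end{proof}

\subsection{The Removal Lemma}

Put $\nu_0=2^{-6ck}$.

\begin{lemma}\label{lem:removal}
Suppose that a rectangle in the root arena has $\nu\le\nu_0$. Then we can delete measure at most $2^c\eps$ from each side so that the remaining rectangle has $\nu\le\nu_0/2$.
\end{lemma}

\begin{proof}
We build a tree, starting from the given rectangle. A node consists of a subarena and a subrectangle $\cA\times\cB$ of the given rectangle inside it. Measures at a node refer to its subarena. If the subarena was reached by row zooms of total order $p$ and column zooms of total order $q$, then the node has \emph{budgets}
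\[
a=\eps\,2^{1.6cp-1.4cq},\qquad b=\eps\,2^{1.6cq-1.4cp}.
\]
It is a leaf if $\sigma(\cA)\le a$ or $\tau(\cB)\le b$.

At an internal node we have $a,b<1$ and $ab=\eps^22^{0.2c(p+q)}$. Therefore
\begin{equation}\label{eq:internal}
p+q<10\lambda\qquad\text{and}\qquad a,b\ge ab\ge\eps^2.
\end{equation}
Repeated use of Lemma~\ref{lem:zoom}(1) shows that at such a node
\begin{equation}\label{eq:null}
\nu(\cA,\cB)\le2^{c(p+q)}\bigl(\nu_0+(p+q)\xi\bigr)\le2^{-4ck}.
\end{equation}

\paragraph{The children of a node.}
Start with $\cA^*=\cA$. While $\sigma(\cA^*)>a$ and $\cA^*$ is not $\Delta$-row-spread, choose a violating zoom $\cX_{U_i}$, of order $r_i\in[1,k]$. Remove the piece $\cA_i=\cA^*\cap\cX_{U_i}$ from $\cA^*$. Each piece satisfies $\sigma_{U_i}(\cA_i)\ge a\ge\delta$.

Step $i$ removes at least a $\Delta^{r_i}\sigma(\cX_{U_i})$ fraction of the current set. The fractions removed before the last step sum to at most $\ln(1/a)$. Hence
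\begin{equation}\label{eq:sum}
\sum_i\Delta^{r_i}\sigma(\cX_{U_i})\le1+\ln(1/a)\le2\lambda c.
\end{equation}
In the same way, split $\cB$ into pieces $\cB_j$ in subarenas $V_j$ and a remainder $\cB^*$. The children are as follows.
\begin{enumerate}
\item For each $i$, the rectangle $\cA_i\times\cB$, restricted to the subarena $U_i$.
\item For each $j$, the rectangle $\cA^*\times\cB_j$, restricted to the subarena $V_j$.
\item If $\sigma(\cA^*)\le a$ or $\tau(\cB^*)\le b$, the leaf $\cA^*\times\cB^*$. Otherwise Lemma~\ref{lem:spread} applies to $\cA^*\times\cB^*$, by~\eqref{eq:internal} and~\eqref{eq:null}. We then take the two children $(\cA^*\setminus\cA^\circ)\times\cB^*$ and $\cA^\circ\times(\cB^*\setminus\cB^\circ)$. Children of this third kind stay in the current subarena.
\end{enumerate}

The internal nodes on a path visit at most $10\lambda$ subarenas. Within one subarena, the product $\sigma(\cA)\tau(\cB)$ exceeds $\eps^2$ and shrinks by a factor of at least $2^{c/8}$ from one internal node to the next. So each subarena contains at most $16\lambda$ of these nodes, and the tree has height at most $160\lambda^2$. All the zooms used, including those inside Lemmas~\ref{lem:smooth} and~\ref{lem:spread}, have total order at most $5k$, as required in Appendix~\ref{app:fourier}.

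\paragraph{The deletions.}
Let $Z=5\lambda c$ and $v_h=2^{2ckh}\xi$. We claim that, at a node of height at most $h$, we can delete measure at most $Z^ha$ from $\cA$ and at most $Z^hb$ from $\cB$ to achieve $\nu\le v_h$. At a leaf, delete the side that is within its budget.

At an internal node, make all the deletions required by the children. By~\eqref{eq:measures} and~\eqref{eq:sum}, children of the first kind cost Alice and Bob at most
\begin{align*}
\sum_i\sigma(\cX_{U_i})\cdot Z^{h-1}a\,2^{1.6cr_i}&\le2\lambda c\,Z^{h-1}a,\\
\sum_i2^{3cr_i}\sigma(\cX_{U_i})\cdot Z^{h-1}b\,2^{-1.4cr_i}&\le2\lambda c\,Z^{h-1}b,
\end{align*}
respectively. The same bounds hold for the second kind. The third kind costs at most $2Z^{h-1}a$ and $2Z^{h-1}b$.

Also delete every $y$ that lies in $\cY_{U_i}$ for more than $2^{2ck}$ indices $i$. By~\eqref{eq:sum}, the mean number of such indices is at most $2\lambda c\,2^{1.4ck}$. So Markov's inequality bounds this deletion by $\eps^2\le b$. Make the symmetric deletion for Alice. Each player has now lost at most $(4\lambda c+3)Z^{h-1}\le Z^h$ times their budget.

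What remains is partitioned by the rectangles $(\bigcup_i\cA_i)\times\cB$ and $\cA^*\times\bigcup_j\cB_j$, the children of the third kind, and $\cA^\circ\times\cB^\circ$ if it was defined. Apply Lemma~\ref{lem:zoom}(2) with $M=2^{2ck}$ to the first two. By subadditivity,
\[
\nu\le2(2^{ck}v_{h-1}+\xi)+2v_{h-1}+\xi\le v_h.
\]
This proves the claim.

At the root, $a=b=\eps$, and we take $h=160\lambda^2$. Then $Z^h\le c^{320\lambda^2}\le\Gamma\le2^c$ by~\eqref{eq:Gamma}. Also $v_h\le2^{cd/100}\xi\le\nu_0/2$.
\end{proof}

\subsection{From Rectangles to Circuits}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a node $G$ of the circuit, let $\cA_G=\{x:G(\pos(x))=1\}$ and $\cB_G=\{y:G(\ngt(y))=0\}$. Constants have empty rectangles.

Let $G$ be the variable $(i,j,\alpha,\beta)$. On $\cA_G\times\cB_G$, we have $E(x,y)_{ij}=1$, and row $i$ of $x_1$ is fixed. Split $\cB_G$ into $2^c$ parts according to column $j$ of $y_1$. By~\eqref{eq:EE}, on each part there is a fixed matrix $\Lambda_0$ of rank one with $\chi_{\Lambda_0}(E^+)=-1$. The terms $\Lambda$ and $\Lambda+\Lambda_0$ of the kernel then cancel whenever both occur. Only terms of rank exactly $d$ can remain. By Lemma~\ref{lem:spectral} and (U2),
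\[
\nu(\cA_G,\cB_G)\le2^c\xi^2\le\nu_0/2.
\]

Now process the gates in topological order, deleting inputs as we go. We maintain that the surviving rectangle of every processed node has $\nu\le\nu_0/2$. The rectangle of a gate splits into two rectangles, each contained in the rectangle of one of its predecessors. So its surviving part has $\nu\le\nu_0$, and Lemma~\ref{lem:removal} restores the invariant. Later deletions preserve it, since $\nu$ is monotone. In total, each side loses measure at most $2^{(\lambda-2)c}\cdot2^c\eps=2^{-c}$.

Let $\cA\times\cB$ be the surviving rectangle of the output, and put $\theta=\sqrt{\sigma(\cA)\tau(\cB)}$. By Lemma~\ref{lem:spectral} and (U2),
\[
\nu_0\,\theta\ge K(1_\cA,1_\cB)\ge\theta^2-2^{-c/2}\theta.
\]
Thus $\theta\le2^{-c/2}+\nu_0$. Adding back the deleted inputs, one of $\sigma(\cA_C)$ and $\tau(\cB_C)$ is at most $2^{-c/2}+\nu_0+2^{-c}\le2^{1-c/2}$. The other is at most $1$.
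\end{proof}

\end{document}
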